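# How Many Latent Components Does Flow Matching Need? A Superpolynomial Separation in Training Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching (FM) often trains faster when its isotropic Gaussian latent is replaced by a mixture of Gaussians (MoG) fitted to the data. Existing theory explains this through the condition number of an affine regression. We show that, for nonlinear velocity fields, the latent can decide whether training is tractable at all. The data we study have $C$ approximately low-dimensional modes, each with independent factors and a bounded condition number. With the MoG latent obtained from $k$-means and an eigenvalue floor, perturbed gradient descent on one-hidden-layer networks reaches any inverse-polynomial excess loss and sampling error in polynomial time. In contrast, assume that learning parity with noise is hard, and fix $\alpha>0$. There are data in the same model, in dimension $d$, on which every polynomial-time training method has excess loss at least $d^{1-\alpha}$, unless more than $C/d^{\alpha}$ latent components have non-isotropic covariance. This holds for every architecture, for all latent means and floored covariances, and for mini-batch optimal transport with any polynomial batch size.

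**Keywords:** Flow Matching · Latent Distributions · Computational Complexity

## 1 Introduction

FM [2–4] regresses a velocity field on straight paths between latent samples and data samples. The latent is a design choice, and several recent methods fit it to the data [1, 7, 8]. Parsimonious Flow Matching (PFM), due to Ding et al. [1], clusters the data, places one Gaussian on each cluster, and floors the eigenvalues of each covariance. It shortens training on image benchmarks, although other experiments with MoG latents have been negative [9].

The analysis in [1] treats affine velocity fields, for which the latent changes a condition number and an initial error. Such fields can only generate affine images of the latent. This leaves two questions open:

(Q1) For nonlinear velocity fields, how large can the effect of the latent on the training cost be?

(Q2) Is the mixture essential, or could one well-chosen Gaussian, a few components, or mini-batch optimal transport (OT) do as well?

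Denoising under isotropic noise is known to be hard for some distributions, under standard conjectures [10–12]. To our knowledge, no earlier result shows that fitting the latent removes such a barrier, or bounds the number of components needed to remove it.

**Contributions.** We answer both questions within one data model (§3).

- *Convergence* (§4.1): With the PFM latent, a nonlinear velocity field is trained to global near-optimality in polynomial time, from any initialization (Theorem 1).
- *Hardness* (§4.2): A covariance mismatch of constant size already makes denoising cryptographically hard (Proposition 1).
- *Comparison* (§4.3): Tractable training can require almost one fitted covariance per data mode, even if the trainer knows the data distribution (Theorem 2). This is our main result.

## 2 Preliminary

### 2.1 Basics of Flow Matching

Let $q$ be a coupling of a latent $x_0\sim q_0$ and a data point $x_1\sim q_1$ in $\mathbb R^d$. Put $x_t=(1-t)x_0+tx_1$, with $t$ uniform on $[0,1]$. The FM loss
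$$\mathcal L(v)=\mathbb E\|v(x_t,t)-(x_1-x_0)\|^2$$
is minimized by $v^*(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. We measure training by the *excess loss*
$$\mathcal E(v)=\mathcal L(v)-\mathcal L(v^*)=\mathbb E\|v(x_t,t)-v^*(x_t,t)\|^2 .$$
Our latents are mixtures of Gaussians $\mathcal N(m_j,\Sigma_0^j)$ with $\Sigma_0^j\succeq I$. This is the floor $\tau=1$ used in [1].

### 2.2 Mini-batch Couplings

Call a coupling *$\Lambda$-bounded* if, as measures,
$$q\le\Lambda\sum_j\mathcal N(m_j,\Sigma_0^j)\otimes q_1. \tag{1}$$
Suppose a procedure draws $B$ data points and $B$ points from each latent component, and returns one latent–data pair. A union bound over the candidate pairs gives (1) with $\Lambda=B^2$. This covers independent coupling, mini-batch OT for any cost [5, 6], and the global and class-conditional mini-batch couplings of [1].

### 2.3 Learning Parity with Noise

We use the standard decisional form of learning parity with noise (LPN) [14]. Linearly many samples suffice.

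**Assumption 1.** There is a constant $\eta\in(0,1/2)$ with the following property. For every $N=O(n)$, no polynomial-time algorithm distinguishes $(G,Gx+e)$ from a uniform pair with non-negligible advantage. Here $G\in\mathbb F_2^{N\times n}$ and $x\in\mathbb F_2^n$ are uniform, and $e$ has independent Bernoulli$(\eta)$ entries.

**Notations.** *Negligible* means $d^{-\omega(1)}$, or $n^{-\omega(1)}$ in statements indexed by $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-d^{\Omega(1)})$. The numbers of modes and components, the norms of the data means, $\Lambda$ and $1/\varepsilon$ are bounded by fixed polynomials in $d$, and $d$ is large. Algorithms handle real numbers to polynomially many bits, and we omit the resulting exponentially small errors.

## 3 PFM with a Nonlinear Velocity Field

### 3.1 Data Model

Fix constants $\rho\in(0,1/2]$ and $\kappa\ge2$, and let $a=\sqrt{1-\rho^2}$. Mode $c$ has a mean $\mu_c$ and a matrix $A_c\in\mathbb R^{d\times k}$ with singular values in $[2,\kappa]$. Let $\Pi_c^\perp$ project onto the orthogonal complement of the range of $A_c$. A data point is
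$$x_1=\mu_c+aA_cb+\rho\,\Sigma_c^{1/2}z,\qquad \Sigma_c=A_cA_c^\top+\Pi_c^\perp, \tag{2}$$
where $c\in[C]$ and $b\in\{\pm1\}^k$ are uniform and $z$ is standard Gaussian, all independent.

Each mode thus mixes $k$ independent factors with law $\frac12\mathcal N(-a,\rho^2)+\frac12\mathcal N(a,\rho^2)$, and has small Gaussian noise in the other directions. This is a mixture of independent component models [15]. Flooring the covariance of mode $c$ at $1$ gives exactly $\Sigma_c$.

### 3.2 Latent, Coupling and Training

We take $C,k,\rho$ as known. Run $k$-means with $C$ clusters and farthest-point initialization. Let $\hat\mu_c$ be the centroids, $\hat\Sigma_c$ the floored sample covariances, and $U_c$ the matrix of the top $k$ eigenvectors of $\hat\Sigma_c$. The latent is $\frac1C\sum_c\mathcal N(\hat\mu_c,\hat\Sigma_c)$. A point of mode $c$ is paired with an independent draw from component $c$, which is class-conditional coupling with batch size one.

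Put $\sigma_t^2=(1-t)^2+t^2\rho^2$ and define the residual network
$$u_W(\xi,t)=\frac{(t\rho^2+t-1)\,\xi+a(1-t)\,W\tanh(ta\,W^\top\xi/\sigma_t^2)}{\sigma_t^2}. \tag{3}$$
Suppose $W$ has orthonormal columns. Bayes' rule, applied coordinatewise, shows that $u_W$ is the optimal field from a standard Gaussian to an independent copy of $aWb+\rho z$. Our velocity model is
$$v(x,t)=\hat\Sigma_c^{1/2}\,u_{U_cR_c}\big(\hat\Sigma_c^{-1/2}(x-\hat\mu_c),t\big),\qquad R_c\in O(k), \tag{4}$$
where $\hat\mu_c$ is the centroid nearest to $x$.

We train each $R_c$ by perturbed Riemannian gradient descent [16]. The objective is the empirical FM loss of cluster $c$ in whitened coordinates, on fresh samples, with $t$ uniform on $[0,t_0]$ for a constant $t_0$. The weights are shared across time, and the guarantee below concerns the full loss $\mathcal L$.

## 4 Theoretical Analysis of FM Training

We first show that the fitted latent makes training easy (§4.1). We then construct a hard mode (§4.2) and use it to compare latent distributions (§4.3).

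### 4.1 Convergence with the Fitted MoG

For $R\in O(k)$, let $L(R)$ be the FM loss of $u_R$ on $\mathbb R^k$, with a standard Gaussian latent, independent data $ab+\rho z$, and $t$ uniform on $[0,t_0]$. Call $R$ *$\zeta$-critical* if the Riemannian gradient has norm at most $\zeta$ and the Riemannian Hessian is at least $-\zeta$.

**Lemma 1.** *There are constants $t_0,\nu>0$ such that the following holds for $0<\gamma<1/(2k)$. Every $\nu\gamma^2/(4k)$-critical point of $L$ is within Frobenius distance $\sqrt{2k\gamma}$ of a signed permutation matrix.*

**Theorem 1 (Fitted components suffice).** *Suppose the data follow (2), with means at pairwise distance at least $d$. With probability at least $0.99$, the method of §3.2 uses polynomially many samples and operations and returns a field with $\mathcal E(v)\le\varepsilon$. Its flow carries the latent to a distribution within total variation $\varepsilon$ of $q_1$.*

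The proofs are in Appendices B.2 and B.3.

### 4.2 A Well-Conditioned Mode That Is Hard to Denoise

When the latent covariance matches a mode, its factors remain independent given a noisy observation. A mismatch makes them interact. The next result shows that a bounded mismatch can encode LPN.

**Proposition 1.** *There are constants $\rho\le0.01$, $\kappa$ and $s_0\le1/2$, and a polynomial-time sampler of symmetric matrices $A_0$ of size $k_1=\mathrm{poly}(n)$ with $2I\preceq A_0\preceq\kappa I$, with the following properties. Let $b$ be uniform on $\{\pm1\}^{k_1}$, and let $z,z'$ be standard Gaussian.*

1. *For large $n$, some estimator recovers $b_1$ from $A_0$ and $s_0A_0(ab+\rho z)+z'$ with probability at least $0.99$.*
2. *Suppose Assumption 1 holds. If a polynomial-time algorithm receives $n$ independent copies of $(A_0,\,4s_0A_0b+z')$ and outputs $F\in[-1,1]^n$, then $\sum_iF_ib_1^{(i)}\ge0.3n$ with only negligible probability.*

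The proof is in Appendices B.4 and B.5. Writing the dense parity equations of LPN directly into $A_0$ would make its condition number grow with $n$. A bounded condition number restricts us to measurements of bounded precision, and every factor leaks at a constant rate. We therefore implement the equations by a sparse circuit that tolerates both errors and leaks.

### 4.3 Comparison between Latent Distributions

A *trainer* is a polynomial-time randomized algorithm that receives the parameters of (2). It outputs a MoG latent and a circuit computing a field $v$. It can generate its own data, and it may use any architecture, objective or optimizer.

**Theorem 2 (Almost all the components are necessary).** *Suppose Assumption 1 holds, and take $\rho,\kappa$ from Proposition 1. Fix $\alpha>0$, the number of modes $C$, and any means $\mu_c$. There is an efficiently samplable law of $(A_1,\dots,A_C)$ in model (2) such that every trainer satisfies the following, except with negligible probability.*

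*If at most $C/d^{\alpha}$ of its latent components have a covariance that is not a multiple of $I$, then*
$$\mathcal E(v)\ge d^{1-\alpha}$$
*simultaneously for all $\Lambda$-bounded couplings.*

With separated means, Theorems 1 and 2 apply to the same data. Three consequences follow.

**The affine rates can miss a superpolynomial gap.** Take $C=1$, $\mu_1=0$ and independent coupling. For both the standard Gaussian and the fitted latent, $\mathrm{Cov}(x_t)$ has a bounded condition number. Affine training therefore converges at a dimension-free rate in both cases. Yet only the fitted latent admits efficient training to small excess loss. With the standard Gaussian the zero field has loss $O(d)$, so $d^{1-\alpha}$ is almost the largest possible gap.

**The mixture is essential.** Once $C\ge d^\alpha$, no single floored Gaussian latent works, whatever its covariance. In particular, matching the global covariance does not help. The worst-case number of components needed lies between $C/d^\alpha$ and $C$ for every $\alpha>0$.

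**Means and mini-batch OT cannot replace covariances.** The bound allows polynomially many spherical components at arbitrary locations, together with any polynomial batch size.

*Remark 1.* The proof (Appendix B.6) places the hard matrix in an independent random subspace for each mode. One latent covariance can be aligned with only a few of these subspaces, and on the others it acts almost like isotropic noise. The main difficulty is that the latent components may overlap, so $x_t$ need not reveal which one was used. We show that $x_t$ still determines a linear statistic that suffices for decoding.

## 5 Conclusion

Under LPN, fitting the latent to the modes of the data can turn an intractable FM problem into one that perturbed gradient descent solves. In the worst case, PFM's choice of one covariance per mode is optimal up to a factor $d^\alpha$.

**Limitations and future work.** The hard instances are constructed, and their constants are not optimized. Theorem 2 concerns the FM objective, so it does not exclude a good generator with a large FM loss. Theorem 1 uses batch size one and an architecture adapted to (2). Convergence with larger OT batches and generic networks remains open.

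## Organization of the Appendix

- In §A, we review the closest work and credit the techniques we borrow.
- In §B, we prove all results. Auxiliary notation is local to each subsection.

## A Review of Prior Art

**Structured latents.** The analyses in [1, 7] relate training speed to covariance conditioning. Zhou et al. [17] bound the number of sampling steps for non-Gaussian latents, given the exact velocity.

**Hardness of denoising.** The closest work is that of Montanari and Vu [10], which builds on phenomena described in [13]. They study distributions that are easy to sample but conjecturally hard to denoise under isotropic noise, and list random linear codes as an example. The lower bounds of [11, 12] concern distributions whose hidden parameters are hard to learn, and [18] compares the sample costs of learning a distribution and its score. Our distributions are efficiently learnable, and our lower bound covers latents chosen with full knowledge of them.

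**Techniques.** Gradient descent on a denoising objective was analyzed for Gaussian mixtures in [19]. Lemma 1 follows the strict-saddle approach of [20], and its leading term is the objective studied in [21]. The integration by parts comes from score matching [22].

Lemma 2 is a classical adaptation of surface codes [23], their state injection [24], and cluster counting [25]. The link between quantum fault tolerance and classical leakage appears in [26]. Simulating noisy leakage by random reveals is an idea from [27].

## B Proofs

### B.1 Standard Facts

**(F1)** [28] Let $\zeta$ have independent, centered, unit-variance coordinates with bounded sub-Gaussian norm. Then
$$\Pr(|\zeta^\top M\zeta-\operatorname{tr}M|>u)\le2e^{-\Omega(\min\{u^2/\|M\|_F^2,\ u/\|M\|\})},$$
$$\Pr(|\|M\zeta\|-\|M\|_F|>u)\le2e^{-\Omega(u^2/\|M\|^2)}.$$

**(F2)** [29] Let $V$ be a uniform $d\times k$ isometry with $k<d$. A function of $V$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $u$ with probability at most $e^{-\Omega(du^2)}$.

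**(F3)** [16] Suppose a function on $O(k)$ and its first three derivatives are bounded by $M$. From any start, with probability $1-\delta$, perturbed Riemannian gradient descent visits a $\zeta$-critical point within $\mathrm{poly}(k,M,1/\zeta,\log(1/\delta))$ steps. We stop at the first such iterate.

**(F4)** An observation $Mu+\mathcal N(0,\Omega)$ of a vector $u$ has *precision* $J=M^\top\Omega^{-1}M$. It is equivalent to its sufficient statistic $Ju+\mathcal N(0,J)$. Any such observation with precision $J'\preceq J$ can be simulated from it by a linear map and independent Gaussian noise.

### B.2 Proof of Lemma 1

**The loss of one column.** Let $\psi_t$ be the score of $\frac12\mathcal N(-ta,\sigma_t^2)+\frac12\mathcal N(ta,\sigma_t^2)$. Along a column $w$ of $R$, the field (3) acts on $y=w^\top\xi_t$ as $(y+(1-t)\psi_t(y))/t$. Gaussian integration by parts shows that this column contributes
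$$t^{-2}\big(1+(1-t)^2\,\mathbb E[\psi_t(y)^2+2\psi_t'(y)]\big)$$
to the loss at time $t$. Put $\beta=ta/\sigma_t$ and $g(y)=2y\tanh y+\beta^2\tanh^2y$. Up to a term independent of the unit vector $w$, the contribution is $-\big(\frac{1-t}{t\sigma_t}\big)^2h_t(w)$, where
$$h_t(w)=\mathbb E\,g(Y),\qquad Y=\beta^2w^\top b+\sqrt{\beta^2+\beta^4(1-\|w\|^2)}\;Z$$
and $Z\sim\mathcal N(0,1)$. This formula also extends $h_t$ to a neighborhood of the sphere.

Let $s_i=\beta^2w_i$ and $D_if=b_if'-s_if''$. Differentiating gives
$$\partial_ih_t=\beta^2\,\mathbb E D_ig,\qquad \partial_i^2h_t=\beta^4\,\mathbb E[-2s_ib_ig'''+s_i^2g^{(4)}],\qquad \partial_i\partial_lh_t=\beta^4\,\mathbb ED_iD_lg\quad(i\ne l).$$
Write $Y=Y'+s_ib_i$. The trapezoid error formula and the fundamental theorem of calculus give
$$\mathbb E_{b_i}D_if(Y)=-\tfrac{s_i^3}{3}\,\mathbb E_Uf^{(4)}(Y'+s_iU),\qquad \mathbb E_{b_i}[b_ig'''(Y)]=s_i\,\mathbb E_{U'}g^{(4)}(Y'+s_iU').$$
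Here $U$ has density $\frac34(1-u^2)$ on $[-1,1]$, and $U'$ is uniform on $[-1,1]$.

The derivatives of $g$ are bounded, and $g^{(4)}(y)=-16+O(\beta^2+y^2)$. All arguments above have second moment $O(\beta^2)$. Hence
$$\partial_ih_t=\tfrac{16}3\beta^8w_i^3(1+O(\beta^2)),\quad \partial_i^2h_t=16\beta^8w_i^2(1+O(\beta^2)),\quad \partial_i\partial_lh_t=O(\beta^{16})|w_iw_l|^3 .$$
Average over $t\le t_0$ with $t_0$ small. We obtain $L=\text{const}-\Phi$, where $\Phi(R)=\sum_jh(w_j)$ sums over the columns. For a constant $\nu>0$,
$$\partial_ih=(1\pm0.01)\nu w_i^3,\quad \partial_i^2h=(1\pm0.01)3\nu w_i^2,\quad |\partial_i\partial_lh|\le0.01\nu|w_iw_l|^3. \tag{5}$$

**An escape direction.** Call an entry *locked* if its square exceeds $1-\gamma$, and call its row and column locked too. Locked entries lie in distinct rows and columns. If there are $k$ of them, the conclusion follows.

Otherwise, choose the entry $R_{ij}$ of largest square $m$ among the unlocked rows and columns. Every column contains an entry of square at least $1/k>\gamma$, and in an unlocked column this entry cannot lie in a locked row. Hence $1/k\le m\le1-\gamma$, and every entry of row $i$ and column $j$ has square at most $m$. It follows that
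$$S:=\sum_{l\ne j}R_{il}^4+\sum_{l\ne i}R_{lj}^4\le2m(1-m).$$

Let $r=R^\top e_i$, $X=re_j^\top-e_jr^\top$ and $E=RX=e_ie_j^\top-w_jr^\top$. Then $\|X\|_F^2\le2$ and
$$RX^2=2R_{ij}e_ie_j^\top-R_{ij}E-e_ir^\top-w_je_j^\top .$$
Differentiate $\Phi$ along the geodesic $Re^{sX}$ at $s=0$. Writing $E_l$ for the columns of $E$, (5) gives
$$\Phi''+R_{ij}\Phi'\ \ge\ \sum_lE_l^\top\nabla^2h(w_l)E_l-1.01\nu S\ \ge\ 2.96\nu\sum_{p,l}R_{pl}^2E_{pl}^2-1.01\nu S .$$
The second step bounds the off-diagonal terms by Cauchy–Schwarz.

Row $i$ and column $j$ contribute $Q=m(1-m)^2+mS$ to the last sum, and the bound on $S$ gives $Q\ge S/2$. Thus
$$\Phi''+R_{ij}\Phi'\ge0.9\nu Q\ge0.9\nu\gamma^2/k .$$
At a $\zeta$-critical point the left side is at most $(2+\sqrt2)\zeta$. This is a contradiction for $\zeta=\nu\gamma^2/(4k)$. ∎

### B.3 Proof of Theorem 1

Below, $\varepsilon'$ denotes errors that can be made smaller than any given inverse polynomial at polynomial cost. Failure probabilities can be reduced in the same way, which allows a union bound over the modes.

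**The latent.** W.o.p. every sample lies within $d/10$ of the mean of its mode. Farthest-point initialization then selects one point per mode, and $k$-means recovers the partition exactly.

Flooring is the Frobenius projection onto the convex set $\{\Sigma\succeq I\}$. Hence $\hat\mu_c$ and $\hat\Sigma_c$ are within $\varepsilon'$ of $\mu_c$ and $\Sigma_c$. The matrix $O_c=\Sigma_c^{-1/2}A_c$ is an isometry. Since the eigenvalue gap is at least $3$, we have $\|U_cO-O_c\|\le\varepsilon'$ for some $O\in O(k)$.

**Training.** Only the coordinates $U_c^\top\xi$ enter the part of the loss that depends on $R$. In these coordinates the latent is standard Gaussian. The data equal $O(ab+\rho O_c^\top z)$ up to an error $\varepsilon'(1+\|b\|+\|z\|)$.

The loss of one sample and its first three derivatives, in $R$ and in the sample, are polynomially bounded in $d$ and the norm of the sample. Truncate that norm and apply Hoeffding's inequality on a net of $O(k)$. The empirical gradient and Hessian are then uniformly within $\varepsilon'$ of those of $L(O^\top R)$. By (F3) and Lemma 1, $W_c=U_cR_c$ is within $\varepsilon'$ of $O_c$ times a signed permutation.

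**Sampling error.** Let $\tilde q$ be the coupling obtained by replacing data mode $c$ with $\hat\mu_c+\hat\Sigma_c^{1/2}(aW_cb+\rho z)$. Relabel $b$ by the signed permutation and condition on it. Pinsker's inequality for Gaussians then gives $\mathrm{TV}(q,\tilde q)\le\varepsilon'$.

The $c$-th network in (4) is the exact velocity of $\tilde q$ conditioned on $c$. It is $O(1)$-Lipschitz and vanishes at $\hat\mu_c$. W.o.p., therefore, both $x_t$ and the ODE trajectory remain nearest to $\hat\mu_c$ at all times. This proves the total variation claim.

**Excess loss.** Let $D=x_1-x_0-v(x_t,t)$. For every field $f$ with $\|f\|\le1$, the previous paragraph gives $|\mathbb E_{\tilde q}\langle D,f(x_t,t)\rangle|\le\varepsilon'$.

The fourth moments of $D$ are polynomially bounded under both couplings. Cauchy–Schwarz and the total variation bound transfer the estimate to $q$. Maximizing over $f$ gives $\mathbb E\|v^*-v\|\le\varepsilon'$. Finally,
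$$\mathcal E(v)\le(\mathbb E\|v^*-v\|)^{2/3}(\mathbb E\|v^*-v\|^4)^{1/3}\le\varepsilon. \qquad∎$$

### B.4 A Sparse Parity System That Tolerates Leaks and Errors

Call a random set *$p$-sparse* if it contains each fixed set $K$ with probability at most $p^{|K|}$. All arithmetic on bits in this subsection is over $\mathbb F_2$.

**Lemma 2.** *Let $G\in\mathbb F_2^{N\times n'}$ with $n'\le N$, and let $\mathcal C=\{(Gx,x_1):x\in\mathbb F_2^{n'}\}$. One can construct in polynomial time a binary matrix $H$ with at most six ones per row and column, and with $N+1$ distinguished columns, called ports.*

*Its rows (checks) and columns (bits) sit at the vertices (sites) of a graph of degree at most $7$, with at most one of each per site. A check involves only bits within distance $1$. The graph and all locations are independent of $G$.*

*For small $p$, each statement below holds with a set of spoiled ports that contains any given port with probability $O(\sqrt p)+o(1)$ as $N\to\infty$.*

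1. *Let $\mathcal R$ be a $p$-sparse set of bits. The spoiled ports are efficiently computable from $\mathcal R$ alone. Every word of $\mathcal C$ that vanishes on them is the restriction to the ports of some $\zeta$ with $H\zeta=0$ and $\zeta_{\mathcal R}=0$.*
2. *Let $f$ have $p$-sparse support. From $H\beta+f$ one can determine a coset of $\mathcal C$ containing a word that agrees with $\beta$ on all unspoiled ports.*

*Proof.* **Construction.** Take *wires* $X_{il},Y_{il}$ and *gates*
$$X_{il}+X_{i+1,l}=0,\qquad Y_{il}+Y_{i,l-1}+G_{il}X_{il}=0,$$
where $Y_{i0}$ is omitted. Call this system $H_0$. The restrictions of its solutions to the port wires $Y_{1n'},\dots,Y_{Nn'},X_{11}$ form $\mathcal C$. Write $v\in g$ if wire $v$ has coefficient $1$ in gate $g$. Join each gate to the wires it would contain if all entries of $G$ were $1$.

The site graph is the Cartesian product of this graph with the grid $\{-2N,\dots,2N\}^2$. A grid point is:

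- an *edge* $e$ if its coordinates have equal parity;
- a *vertex* $o$ if they are (odd, even);
- a *face* $F$ if they are (even, odd).

Write $\sim$ for grid adjacency. A vertex and a face have zero or two common adjacent edges. An edge is *pinned* if $|e_1|>|e_2|$.

The bits are $\beta(v,e)$ and $\beta(g,o)$. The port of a port wire $v$ is the bit $\beta(v,0)$. The checks are
$$\begin{aligned}
(v,F):&\quad \textstyle\sum_{e\sim F}\beta(v,e),\\
(g,e):&\quad \textstyle\sum_{v\in g}\beta(v,e)+\sum_{o\sim e}\beta(g,o),\\
(v,e):&\quad \beta(v,e)\quad\text{for port wires $v$ and pinned $e$.}
\end{aligned}$$

**Clusters.** Split a set of sites into *clusters*, its components under steps of length at most $2$. A cluster $K$ spoils port $v$ if it is within distance $6|K|$ of $(v,0)$. It spoils all ports if $|K|\ge N/2$.

There are $e^{O(j)}$ connected sets of size $j$ within distance $6j$ of a given site. A $p$-sparse set covers at least half of a given one with probability at most $2^jp^{j/2}$. Summing over $j$ gives the claimed probability, provided every cluster is at least half covered by a $p$-sparse set. Clusters of size at least $N/2$ contribute $o(1)$, since there are polynomially many sites. Both statements are trivial if all ports are spoiled, so assume there is no such cluster.

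**Statement 1.** Use the clusters of $\mathcal R$. Extend the given word to $x$ with $H_0x=0$. Let $\mathcal R'$ be the union of the clusters that meet the grid axis with first coordinate $0$, and let $U$ be its neighborhood of radius $1$. Define
$$\varphi(v,o)=x_v\,\mathbf 1[o_1>0]\,\mathbf 1[(v,o)\in U],$$
$$\zeta(v,e)=x_v\mathbf 1[e_1=0]+\sum_{o\sim e}\varphi(v,o),\qquad \zeta(g,o)=\sum_{v\in g}\varphi(v,o).$$
The face checks vanish by even incidence. The gate checks vanish because $H_0x=0$.

A cluster $K\subset\mathcal R'$ has first coordinates of size at most $2|K|-2$. Suppose it is within distance $2$ of $(v,e)$, where $v$ is a port wire and $e$ is pinned or zero. Then $|e_2|\le|e_1|\le2|K|$, so $K$ spoils $v$. For unspoiled ports, therefore, $\zeta(v,e)=0$ on pinned edges and $\zeta(v,0)=x_v$. The same holds for spoiled ports, because there $x_v=0$.

It remains to check that $\zeta_{\mathcal R}=0$.

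- If $(v,e)\in\mathcal R'$, both neighboring vertices lie in $U$, and $\sum_{o\sim e}\mathbf 1[o_1>0]=\mathbf 1[e_1=0]$.
- If $(g,o)\in\mathcal R'$, then $\zeta(g,o)=\mathbf 1[o_1>0]\sum_{v\in g}x_v=0$.
- Sites of $\mathcal R\setminus\mathcal R'$ lie off the axis and have no neighbor in $U$.

**Statement 2.** Every vector $y=H\beta$ satisfies the relations
$$\sum_{e\sim F}y(g,e)=\sum_{v\in g}y(v,F),\qquad \sum_{e\sim F}y(v,e)=y(v,F). \tag{6}$$
The second applies when $v$ is a port wire and all edges of $F$ are pinned. Choose $\hat f$ of minimum weight such that $y=H\beta+f+\hat f$ satisfies (6), and use the clusters of the support of $f+\hat f$.

Each relation involves a set of sites of diameter at most $2$. So the indicator $\mathbf 1_K$ of each cluster satisfies (6). Comparing $\hat f$ with $\hat f+\mathbf 1_K$ shows that $f$ covers at least half of $K$.

Let $\Gamma=\{e:e_2=0\}$ and compute
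$$\sigma_g=\sum_{e\in\Gamma}y(g,e)+\sum_{\text{ports }v\in g}\ \sum_{e\in\Gamma\setminus0}y(v,e).$$
The term $H\beta$ contributes $H_0x$. Here $x_v=\beta(v,0)$ for ports, and $x_v=\sum_{e\in\Gamma}\beta(v,e)$ for other wires.

A cluster that misses the axis with second coordinate $0$ contributes nothing. For a cluster $K$ that meets this axis, put $n_v=\sum_{F_2>0}\mathbf 1_K(v,F)$. Sum the first relation of (6) over $F_2>0$. Since $K$ misses the top boundary,
$$\sum_{e\in\Gamma}\mathbf 1_K(g,e)=\sum_{v\in g}n_v.$$

Let $v$ be an unspoiled port. The distance argument above, with the coordinates exchanged, shows that $K$ is farther than $2$ from every $(v,e)$ with $e$ unpinned. Thus $\mathbf 1_K$ satisfies the second relation at every face of wire $v$. Summing it gives $n_v=\sum_{e\in\Gamma\setminus0}\mathbf 1_K(v,e)$.

So $K$ contributes $H_0x^K$ for some $x^K$ that vanishes on all unspoiled ports. The port restrictions of the solutions of $H_0x'=\sigma$ form the required coset. ∎

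### B.5 Proof of Proposition 1

**Construction.** We choose constants $\gamma,p,D,s_0,\lambda,\rho$ in this order, with $D,\lambda$ large and the others small. Apply Lemma 2 to a uniform $G$ with $n'=2n+1$ and $N=\lceil100/\gamma^2\rceil n$. Call the first $N$ ports *observed* and the last one the *message*. Let $\pi=O(\sqrt p)+o(1)$ bound the probability that a port is spoiled.

Attach $D$ auxiliary bits $u_{il}$ to check $i$, and define the integer
$$T_i=\sum_{l}H_{il}\beta_l+\sum_{l=1}^D2^lu_{il}.$$
Let $b$ list all bits as signs, with the message first. Then $T=Q(b+\mathbf 1)/2$ for a matrix $Q$ with $\|Q\|\le6+2^{D+1}$. Let $E$ select the observed ports, and set
$$M=\begin{bmatrix}\lambda Q\\ \gamma E\\ 2s_0I\end{bmatrix},\qquad A_0=s_0^{-1}(M^\top M)^{1/2}.$$
Then $2I\preceq A_0\preceq\kappa I$ for a constant $\kappa$. By (F4), we may replace $s_0A_0$ by $M$ in both observations.

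We use the following fact twice. Suppose events indexed by sites each have probability at most $p^{57}$, and any family of them at pairwise distance at least $3$ is independent. Then the set of sites where they occur is $p$-sparse, because a ball of radius $2$ has at most $57$ sites.

**Part 1.** Round the first block of the observation to estimate each $T_i$, and reduce modulo $2$. An error requires a centered Gaussian of variance $(\rho^2\|Q_i\|^2+\lambda^{-2})/a^2$ to reach $1$ in absolute value. For large $\lambda$ and small $\rho$, we thus obtain $H\beta+f$ with $f$ $p$-sparse. Lemma 2 gives a coset of $\mathcal C$ containing a word $y^*$ that is correct on all unspoiled ports.

The signs of the second block estimate the observed ports. Their errors are independent, do not depend on $G$, and each has probability at most $\frac12-\frac\gamma4$. Let $e$ be the error vector. With probability $1-o(1)$,
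$$|e|\le(\tfrac12-\tfrac\gamma5)N,\qquad |e+Gx|\ge(\tfrac12-\tfrac\gamma{10})N\quad\text{for all }x\ne0 .$$
The second claim follows from Hoeffding's inequality, since $2^{2n+1}e^{-\gamma^2N/50}\to0$.

If fewer than $\gamma N/20$ observed ports are spoiled, $y^*$ is therefore the unique coset element nearest to the estimated signs. We output its message bit. By Markov's inequality the failure probability is at most $\pi+20\pi/\gamma+o(1)\le0.01$.

**Part 2.** We simulate the three blocks of $4Mb+z'$ from limited information.

- *Third block.* The laws $\mathcal N(\pm8s_0,1)$ are within total variation $8s_0$. Each coordinate can be generated by revealing its bit with probability at most $8s_0$, and otherwise sampling from a fixed law.
- *First block.* For every $\beta$, the integer $T_i$ lies in $[6,2^{D+1}-1]$ with probability $1-3\cdot2^{-D}$. Given this event, it is uniform on the integers of parity $(H\beta)_i$ in that interval. If the event fails, or an auxiliary bit of check $i$ is revealed, we reveal all bits of $\beta$ within distance $1$ of the check. Its auxiliary bits can then be sampled from their conditional law.
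- *Second block.* The magnitude of $y\sim\mathcal N(\pm4\gamma,1)$ is independent of the bit. Given the magnitude, the sign is wrong with probability $1/(1+e^{8\gamma|y|})$. This is below $\eta$ with probability $p_2=e^{-\Omega(1/\gamma^2)}$, and in that case we reveal the port. Otherwise the sign can be generated from the bit plus Bernoulli$(\eta)$ noise.

The pattern of reveals is independent of $(G,\beta)$. For large $D$ and small $s_0$, the bits of $\beta$ revealed through the first and third blocks form a $p$-sparse set $\mathcal R$. Let $X$ consist of the ports spoiled by $\mathcal R$ and those revealed through the second block.

Call the copy *hidden* if $X$ excludes the message and $|X|\le n$. This fails with probability at most $\pi+(\pi+p_2)N/n\le0.01$, by the choice of $\gamma$ and then $p$. For a hidden copy, enlarge $X$ to exactly $n$ observed ports, and let $Y$ be the remaining observed ports. The observation can be simulated efficiently from
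$$G,\quad H\beta,\quad \beta_{\mathcal R},\quad \beta_X,\quad \beta_Y+e,$$
where $e$ is Bernoulli$(\eta)$ noise.

Let $y$ be a uniform word of $\mathcal C$ vanishing on $X$. By Lemma 2, we may write $\beta=\beta'+\zeta(y)$ with $\beta'$ uniform and independent of $y$. The displayed data then depend on $y$ only through $y_Y+e$. The message is the corresponding bit of $\beta'$ plus the last coordinate $w$ of $y$.

Write $G=[g\ \ G']$. Except with probability $2^{-n}$, the $n\times2n$ matrix $G'_X$ has full rank. Let the columns of $Z$ be a basis of its kernel, and let $G'_Xx_*=g_X$. Then
$$y_Y=G'_YZx+w(G'_Yx_*+g_Y),$$
where $w$ and $x\in\mathbb F_2^n$ are uniform and independent. The matrix $G'_YZ$ is uniform, and $G'_Y$ can be sampled efficiently given that product. By Assumption 1, $y_Y+e$ is indistinguishable from uniform, even given $G$, $w$, $\beta'$ and the pattern.

Replace $y_Y+e$ by a uniform vector in all hidden copies, one at a time. This changes the probability of $\sum_iF_ib_1^{(i)}\ge0.3n$ negligibly. After the replacement, the messages of hidden copies are uniform and independent of the algorithm's input. At most $0.02n$ copies fail to be hidden, except with probability $e^{-\Omega(n)}$. Hoeffding's inequality finishes the proof. ∎

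### B.6 Proof of Theorem 2

**The instance.** We may assume $\alpha\le1/2$. Put $\delta=\alpha/10$ and $T=d^{1-3\delta}$, and choose $n=d^{\Omega(1)}$ with $nk_1\le d^{\delta/2}$. Let $r$ be the largest multiple of $n$ with $k:=rk_1\le d^{1-2\delta}$. Then
$$k\asymp d^{1-2\delta},\qquad k^2/d=o(T),\qquad T=o(r/n).$$
Let $A$ be block diagonal, with $r$ independent copies of $A_0$. Let $\mathcal I$ index their message coordinates. Set $A_c=V_cA$, where the $V_c$ are independent uniform $d\times k$ isometries. Model (2) can be written as
$$x_1=\mu_c+V_cs+\rho z,\qquad s=aAb+\rho(A^2-I)^{1/2}z',$$
with $z'$ standard Gaussian. The covariance of $s$ is $K=A^2-\rho^2I\succeq I$.

**Change of variables.** Put $\theta=t/(1-t)$ and $y=x_t/t=x_1+x_0/\theta$. Let $\hat m=x_t+(1-t)v(x_t,t)$ and $m^*=\mathbb E[x_1\mid y]$. Then
$$\mathcal E(v)=\int_0^\infty\mathbb E\|\hat m-m^*\|^2\,d\theta. \tag{7}$$

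For a *label* $\ell=(c,j)$, the *product law* draws $x_1$ from mode $c$ and $x_0$ independently from component $j$. Under it,
$$y=\bar y_\ell+V_cs+w,\qquad w\sim\mathcal N(0,P^{-1}),\qquad P=P_j(\theta)=(\rho^2I+\Sigma_0^j/\theta^2)^{-1},$$
where $\bar y_\ell$ is the mean and $w$ is independent of $s$. Note that $P\preceq\rho^{-2}I$, whatever the latent covariance. Put $p=p_j(\theta)=\operatorname{tr}P/d$.

Given a coupling satisfying (1), draw $j$ with probability proportional to the density of component $j$ at $x_0$. Draw $c,b,z,z'$ from their conditional law given $x_1$. The resulting law is at most $\Lambda$ times the sum of the product laws. So an event that is negligible under the product laws is negligible under every $\Lambda$-bounded coupling.

**Step 1: one covariance aligns with few modes.** We claim that, w.o.p., for every symmetric $P$ with $\|P\|\le\rho^{-2}$, all but $O(d\log d/T)$ modes $c$ satisfy
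$$\|V_c^\top PV_c-pI\|_F^2=O(T),\qquad \max_{c'\ne c}\|V_c^\top PV_{c'}\|_F^2=O(T). \tag{8}$$

Fix $P$ and the isometries other than $V_c$. Each of these norms is $O(1)$-Lipschitz in $V_c$, with second moment $O(k^2/d)=o(T)$. By (F2), it exceeds $\sqrt T$ with probability $e^{-\Omega(dT)}$.

Suppose $h$ modes have such an exceedance, each with a witness $c'$, possibly equal to $c$. A graph of out-degree one is $3$-colorable after loops are removed. We can therefore select $h/3$ of these modes so that none is the witness of another. Given the unselected isometries, their exceedances are independent. The total probability is thus at most $C^{2h}e^{-\Omega(dTh)}$. A union bound over a $1/d$-net in operator norm, of size $e^{O(d^2\log d)}$, proves the claim. For scalar $P$, a union bound over pairs shows that all modes satisfy (8).

The matrix $P_j(\theta)$ increases with $\theta$ and has trace $O(d)$. So there are $O(d/T)$ values of $\theta$ whose matrices approximate the whole curve within nuclear norm $T$, hence within squared Frobenius norm $O(T)$. Each non-isotropic component therefore excludes only $O(d^{6\delta}\log d)=o(d^\alpha)$ modes over all times.

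Call $c$ *free* if (8) holds for all $j$ and $\theta$. Under the hypothesis of the theorem, at least half of the modes are free.

**Step 2: a statistic that does not need the label.** Fix $\theta$ and define
$$\Gamma_\ell=P^{-1}+V_cKV_c^\top,\qquad \psi_\ell(y)=\Gamma_\ell^{-1}(y-\bar y_\ell).$$
Let $f$ be a fixed affine map with $\|\nabla f\|=O(1)$. We claim that, w.o.p. under the product law of $\ell$,
$$|\langle\psi_\ell(y),f(y)\rangle-\operatorname{tr}\nabla f|\le d^{0.1}\big(\|f(y)\|+\sqrt d\big). \tag{9}$$

Write $\approx$ for equality w.o.p. up to $O(d^{0.05}(\|f(y)\|+\sqrt d))$. The vector $y-\rho z$ is independent of $z$, and $y-V_cs$ is independent of $s$. Expand $f$ around these two points. Sub-Gaussian tails and (F1) give
$$\langle z,f(y)\rangle\approx\rho\operatorname{tr}\nabla f,\qquad \langle V_cs,f(y)\rangle\approx\operatorname{tr}(\nabla f\,V_cKV_c^\top).$$
The Gaussian vector $z-\rho Pw$ is independent of $y$ and has covariance at most $I$. Hence $\langle Pw,f(y)\rangle\approx\operatorname{tr}\nabla f$.

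Now $\psi_\ell=(\Gamma_\ell^{-1}P^{-1})Pw+\Gamma_\ell^{-1}V_cs$. Both $\Gamma_\ell^{-1}$ and $\Gamma_\ell^{-1}P^{-1}=I-\Gamma_\ell^{-1}V_cKV_c^\top$ have norm $O(1)$. Apply the estimate for $Pw$ to $P^{-1}\Gamma_\ell^{-1}f$, and the estimate for $V_cs$ to $\Gamma_\ell^{-1}f$. The two traces sum to $\operatorname{tr}\nabla f$, which proves (9).

Call $\ell$ *consistent* with $y$ if (9) holds for $f=\psi_\ell-\psi_{\ell'}$ and every label $\ell'$. The true label is consistent w.o.p. If $\ell$ and $\ell'$ are both consistent, subtraction gives
$$\|f(y)\|^2\le2d^{0.1}\big(\|f(y)\|+\sqrt d\big).$$
Let $\hat\psi(y)=\psi_{\ell'}(y)$ for the first consistent label $\ell'$, and let it be $0$ if there is none. Then, w.o.p., the true label $\ell$ satisfies
$$\|\hat\psi-\psi_\ell\|^2=O(d^{0.6}). \tag{10}$$

**Step 3: identifying a free mode.** The covariance of $\psi_\ell$ is $\Gamma_\ell^{-1}$, whose trace is $pd-O(k)$. By (F1) and (10), w.o.p.
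$$\hat p:=\|\hat\psi\|^2/d=p+O(k/d),\qquad \|V_{c'}^\top\hat\psi\|^2=\operatorname{tr}(V_{c'}^\top\Gamma_\ell^{-1}V_{c'})+o(k)\quad\text{for all }c'.$$
Put $J=V_c^\top PV_c$. Woodbury's identity gives
$$\Gamma_\ell^{-1}=P-PV_c(K^{-1}+J)^{-1}V_c^\top P.$$
For free $c'\ne c$, (8) shows that the trace above is $pk+o(k)$. For free $c'=c$, it equals
$$\operatorname{tr}(J^{-1}+K)^{-1}\le\frac{kp}{1+p}+o(k).$$

Let $\mathcal G$ be the event that $\hat p\in[2s_0^2,8s_0^2]$ and some free $\hat c$ satisfies $\|V_{\hat c}^\top\hat\psi\|^2\le k(\hat p-s_0^4)$. Take the first such $\hat c$. Both $\mathcal G$ and $\hat c$ are functions of $y$. W.o.p., two implications hold:

- If $\mathcal G$ occurs, then $\hat c=c$.
- If $c$ is free and $p\in[3s_0^2,6s_0^2]$, then $\mathcal G$ occurs.

**Step 4: the messages are recoverable on $\mathcal G$.** Let $c$ be free, with $p$ within $o(1)$ of $[2s_0^2,8s_0^2]$. The vector $Z=J^{-1/2}V_c^\top Pw$ is standard Gaussian and independent of $(A,s)$. The definition of $\psi_\ell$ gives
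$$(I+JK)V_c^\top\psi_\ell=Js+J^{1/2}Z .$$
By (8), both $J-pI$ and $J^{1/2}-\sqrt p\,I$ have squared Frobenius norm $O(T)$. Combining this with (F1), (10) and the bound on $\hat p-p$, we get w.o.p.
$$\big\|(\hat p^{-1}I+K)V_c^\top\hat\psi-(s+Z/\sqrt p)\big\|^2=O(T). \tag{11}$$

Multiply $s+Z/\sqrt p$ by $s_0$ and add independent Gaussian noise of variance $1-s_0^2/p+s_0^2\rho^2$. Together with $A$, this gives $r$ independent instances of Proposition 1(1). Its estimator errs on at most $0.02r$ of them w.o.p.

Apply the same procedure to the first vector in (11), with $\hat p$ and $\hat c$ in place of $p$ and $c$. Call the result $\tilde b\in\{\pm1\}^r$. It uses only $y$ and independent randomness. The added noise has variance bounded below. So, given all other variables, the average total variation between the two procedures' inputs to a block is
$$O\big(\sqrt{T/r}+\sqrt{k_1}\,k/d\big)=o(1).$$
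Coupling them blockwise adds $o(r)$ errors in expectation. Hence, up to a negligible term,
$$\mathbb E\big[\|\tilde b-b_{\mathcal I}\|^2\mathbf 1_{\mathcal G}\big]\le0.09\,r\Pr(\mathcal G). \tag{12}$$

**Step 5: the trained field misses the messages.** The function $p_j(\theta)$ increases from $0$ to $\rho^{-2}$. It is at most $\theta^2$, and $p_j(\theta)/\theta^2$ decreases. Define $\theta_j$ by $p_j(\theta_j)=3s_0^2$. Then $\theta_j\ge\sqrt3s_0$, and $p_j\in[3s_0^2,6s_0^2]$ on $\Theta_j=[\theta_j,\theta_j+s_0/2]$. Let $\Theta=\bigcup_j\Theta_j$.

For each $c$, let $F^c$ be $(A^{-1}V_c^\top(\hat m-\mu_c))_{\mathcal I}$, clipped to $[-1,1]^r$. Divide the blocks into groups of $n$. Consider the following algorithm for the task in Proposition 1(2).

1. Place the challenge matrices in a random group $g$, sample the rest of the instance, and run the trainer.
2. Choose a random label $(c,j)$, a random interval $\Theta_{j'}$, and a uniform $\theta$ in it.
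3. Abort unless the diagonal block $J_{gg}$ is at most $16s_0^2I$.
4. Use (F4) to turn the challenge into $y$ under the product law, sampling the other variables directly.
5. Output the coordinates of $F^c$ in group $g$.

This runs in polynomial time, and each discrete choice has polynomially many values. Hence the probability that some group passing the test in line 3 has correlation at least $0.3n$ is negligible, after integration over $\Theta$ and the instance.

If $c$ is free and $p\le9s_0^2$, then (8) shows that all but $O(T)=o(r/n)$ groups pass the test. Outside a negligible event we then have $\langle F^c,b_{\mathcal I}\rangle\le0.31r$, and so
$$\|F^c-b_{\mathcal I}\|\ge0.69\sqrt r. \tag{13}$$

**Step 6: the excess loss.** Sum the failure probabilities in Steps 2–5 over the product laws, and integrate over $\Theta$, which has polynomial length. By Markov's inequality, this total is negligible for all but a negligible fraction of instances and trainer outputs. Fix such an outcome and any $\Lambda$-bounded coupling. On $\mathcal G$, put
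$$S=(A^{-1}V_{\hat c}^\top(x_1-\mu_{\hat c}))_{\mathcal I}.$$
Define $\hat S$ and $S^*$ in the same way, with $\hat m$ and $m^*$ in place of $x_1$. Since $\hat c$ is a function of $y$, we have $S^*=\mathbb E[S\mid y]$.

Write $\|X\|_{\mathcal G}^2=\mathbb E[\|X\|^2\mathbf 1_{\mathcal G}]$ and $\omega=\sqrt{r\Pr(\mathcal G)}$. The moments of $S$ are polynomially bounded, so the failure events contribute only negligible terms, which we omit.

When $\hat c=c$, the vector $S$ is $ab_{\mathcal I}$ plus Gaussian noise of variance $\rho^2$. Since $\rho\le0.01$, this gives $\|S-b_{\mathcal I}\|_{\mathcal G}\le0.03\,\omega$. The conditional mean $S^*$ is at least as close to $S$ as $\tilde b$ is. By (12),
$$\|S^*-b_{\mathcal I}\|_{\mathcal G}\le\|\tilde b-b_{\mathcal I}\|_{\mathcal G}+2\|S-b_{\mathcal I}\|_{\mathcal G}\le0.36\,\omega .$$
Clipping only reduces the distance to $b_{\mathcal I}$, so (13) gives $\|\hat S-b_{\mathcal I}\|_{\mathcal G}\ge0.69\,\omega$. Since $\|\hat m-m^*\|\ge2\|\hat S-S^*\|$, equation (7) yields
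$$\mathcal E(v)\ge0.2\,r\int_\Theta\Pr(\mathcal G)\,d\theta-o(1).$$
By Step 3, the integral is at least
$$\sum_j\frac{s_0}2\Pr(\text{component }j,\ c\text{ free})-o(1)\ge\frac{s_0}4-o(1).$$
Thus $\mathcal E(v)=\Omega(r)$. Since $r\ge d^{1-3\delta}$, this exceeds $d^{1-\alpha}$ for large $d$. ∎
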